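# Finite-Time Stabilization by the Timing of Single-Channel Impulses with Actuation Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the choice of event times alone can achieve when a fixed impulse law acts after a known delay and several impulses may be pending at once. The law reads one scalar output and acts along one direction. We first consider controllable and observable linear plants of order at least two, with impulse response $h$ signed so that positive values mean negative feedback. If the rightmost eigenvalues are simple, the answer for long delays is complete: every state can be brought to rest by finitely many impulses if and only if $h$ is neither nonpositive nor positive and log-concave. The size of the gain plays no role. If $h(0)>0$, finite-time stabilization is possible for all short positive delays. It is possible for every positive delay under a further local condition, which connected undirected or cooperative networks pinned at one node satisfy. The positive results give local finite-time stabilization of nonlinear systems with such a linearization, and a global steering theorem for asymptotically linear systems.

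## I. Introduction

An impulsive controller consists of a law that gives the size of each state jump and a rule that gives its time [1]. Event-triggered impulsive control fixes the law and concentrates the design on the rule (see, e.g., [2]). Zhang and Braverman [3] added an actuation delay between each event and its impulse, and proved stability under threshold triggers with continuous and periodic event detection. Pinned networks were recently treated in [4]. The conditions in both papers are only sufficient, and they restrict the delay. In [3], each impulse must also reduce a Lyapunov function of the whole state, and no event may occur while an impulse is pending. This leaves a basic question open: for a given plant, law and delay, does *any* stabilizing choice of event times exist?

Questions of this type are usually hard. For linear systems controlled only through their switching signal, stabilizability is poorly understood even in small examples [5], [6]. More is known when the gain may vary, as in Brockett's problem [7]. Artstein and Weiss [8] brought the state of generic discrete-time single-input single-output systems to zero with memoryless output gains chosen freely at each step. Time-varying gains combined with delays are used in act-and-wait control [9] and fixed-time stabilization [10], [11]. Feedback laws for periodic impulses are designed in [12]. Unlike these designs, an event trigger can choose neither the sign nor the size of its gain.

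In this paper, we answer the question for single-channel laws in several delay regimes, allowing events while earlier impulses are pending. For controllable and observable plants of order at least two, we obtain the following.

(a) For long delays and simple rightmost eigenvalues, the sign and log-concavity of the impulse response give a necessary and sufficient condition for finite-time stabilization. With two or more unstable eigenvalues, the same condition decides whether all states can be driven to zero asymptotically.

(b) Impulses that directly oppose the sampled output stabilize every such plant, with any gain, for all short positive delays. This can be impossible without delay.

(c) An explicit local condition removes every restriction on the positive delay.

Section V carries the positive results over to nonlinear systems.

The mechanism is that impulses launched before any of them arrives add up, instead of acting on one another. A burst of events therefore acts as a large input whose sign is dictated by the output, and sign changes of the output become the controller's resource. The link between log-concavity and sign changes comes from total positivity [13], and counting sign changes is a classical tool for delay equations [14]. To our knowledge, the resulting criteria are new. Our results concern feasibility: the constructions may use many impulses and large transients, and we do not optimize either.

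*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbb N$ for the positive integers, $\mathcal B(R)=\{x:\|x\|<R\}$, and $e_1$ for the first coordinate vector. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are listed by nonincreasing real part.

## II. Preliminaries

Consider the system of [3],

$$
\begin{cases}
\dot x(t)=f(x(t)), & t\ne t_k+\tau,\\
\Delta x(t_k+\tau)=g(x(t_k)),\\
x(0)=x_0\in\mathbb R^n,
\end{cases}\tag{1}
$$

where $\tau>0$, $\Delta x(t)=x(t)-x(t^-)$, and solutions are right continuous. A *schedule* is a finite or infinite sequence of event times $0\le t_1<t_2<\cdots$ with no finite accumulation point. We do not require $t_{k+1}\ge t_k+\tau$.

Until Section V, we study the linear single-channel system

$$
\dot x=Ax,\qquad y=Cx,\qquad \Delta x(t_k+\tau)=-B\,y(t_k).\tag{2}
$$

Here $C$ is a row, and $B$ is a column that includes the gain. The *impulse response* is $h(t)=Ce^{At}B$ for $t\ge0$, and $h(t)=0$ for $t<0$.

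**Assumption II.1.** We have $n\ge2$, the pair $(A,B)$ is controllable, and $(C,A)$ is observable.

**Definition 1.** System (2) is *controllable by timing* if, for all $x_0\ne0$ and $x^*\in\mathbb R^n$, there are a finite schedule and a time $T$ after its last impulse such that $x(T)=x^*$.

**Remark 1.** In intermediate constructions we allow repeated event times, whose impulses add. Given $t_1\le\dots\le t_N$, replace $t_k$ by $t_k+k\varepsilon$. For small $\varepsilon>0$, the new events are distinct and none occurs at an impulse time. Impulse $j$ precedes the new event $k$ exactly when $t_j+\tau\le t_k$. By induction on $k$, the new solution converges to the old one as $\varepsilon\to0$, locally uniformly away from the impulse times.

We next formalize which output signs can be produced.

**Definition 2.** A *pattern* consists of times $\theta_1<\dots<\theta_m$ and signs $\sigma_j\in\{\pm1\}$. Its *span* is $\theta_m-\theta_1$.

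- A function $Y$ *displays* the pattern if the numbers $\sigma_jY(\theta_j)$ are all positive or all negative.
- The pattern is *attainable* from $x_0$ if its span is less than $\tau$ and $y(T+\cdot)$ displays it, for some shift $T$ and some finite schedule whose events precede $T+\theta_1$.
- A *response* of the pattern is a function $Y(t)=\sum_j u_jh(t-\theta_j)$ with all $\sigma_ju_j>0$. We call the $\theta_j$ its impulse times.

Attainability is unchanged by translating a pattern or reversing all its signs. By observability, one-point patterns are attainable from every $x_0\ne0$.

A *crossing* of an output or a response is a sign change at a time that is not an impulse time. Crossings $\zeta_1<\dots<\zeta_n$ form a *full set* if $\zeta_n-\zeta_1<\tau$ and the vectors $e^{-A\zeta_j}B$ are linearly independent. All our positive results go through the following condition.

**Condition (C).** For every $x_0\ne0$, some finite schedule produces an output with a full set of crossings that are later than all its events.

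**Lemma 1.** *Let $Y$ be a response of a pattern that is attainable from every $x_0\neq0$. Then every pattern of span less than $\tau$ displayed by $Y$ is attainable from every $x_0\ne0$. If $Y$ has a full set of crossings, then (C) holds.*

*Proof.* Take a schedule and a shift $T$ that attain the pattern. Add $\lfloor M|u_j|/|y(T+\theta_j)|\rfloor$ events at each time $T+\theta_j$. Since the span is less than $\tau$, no new impulse affects the new samples. Thus, for one choice of sign,

$$
\pm\frac1M\,x(T+\tau+t)\longrightarrow\sum_{\theta_j\le t}u_je^{A(t-\theta_j)}B
\quad\text{as }M\to\infty,\tag{3}
$$

uniformly for bounded $t\ge\theta_1$. All events and all old impulses precede $T+\tau+\theta_1$. Strict signs persist for large $M$, which proves the first claim. Each crossing of $Y$ yields a nearby crossing of the output, and linear independence persists as well. ∎

**Lemma 2.** *Suppose that (C) holds. For all $x_0\ne0$ and $R>0$, there are $T$, $N$ and a continuous family of $N$-event schedules, indexed by $\|v\|\le R$, such that*

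$$
\|x(T)-v\|\le R/4.\tag{4}
$$

*In these schedules all impulses precede $T$, and no event occurs at an impulse time. Consequently, (2) is controllable by timing, and a single finite schedule brings every initial state to zero.*

*Proof.* Apply Remark 1 to the schedule in (C). This preserves the existence of a full set of crossings $\zeta_j$. Denote the resulting solution and output by $x^0$ and $y^0$, and fix $T>\zeta_n+\tau$. The equation

$$
x^0(T)-\sum_{j=1}^n u_j(v)\,e^{A(T-\tau-\zeta_j)}B=v
$$

defines affine functions $u_j(v)$.

Near $\zeta_j$, the function $y^0$ is analytic and changes sign, so it is strictly monotone. For large $m$, the equation $y^0(t)=u_j(v)/m$ therefore has a unique solution $\zeta_j(v)$ near $\zeta_j$. It is continuous in $v$ and tends to $\zeta_j$ uniformly as $m\to\infty$.

Add events at $\zeta_j(v)+i\varepsilon$ for $1\le i\le m$ and $1\le j\le n$. All of them occur before any of their impulses, so they sample $y^0$. Taking $m$ large and then $\varepsilon$ small gives (4).

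If $F$ is continuous and $\|F(v)-v\|\le R/2$ for $\|v\|\le R$, then

$$
F\text{ attains every }x^*\text{ with }\|x^*\|\le R/2.\tag{5}
$$

This is Brouwer's theorem applied to $v\mapsto x^*+v-F(v)$. Since $R$ is arbitrary, (2) is controllable by timing.

Finally, a fixed finite schedule gives a linear map $x(T)=Px_0$. If $P\ne0$, append a schedule that sends a nonzero vector in the range of $P$ to zero. This lowers the rank. After at most $n$ such steps, $P=0$. ∎

## III. Long Actuation Delays

Under Assumption II.1, exactly one of the following cases occurs.

- **Case I:** $h\le0$ on $(0,\infty)$.
- **Case II:** $h>0$ and $\ln h$ is concave on $(0,\infty)$.
- **Case III:** neither of these holds.

**Theorem 1.** *Suppose that Assumption II.1 holds.*

*(a) In Case III, there is $\tau_*$ such that (C) holds for every $\tau>\tau_*$.*

*(b) In Case I, the solution with $x_0=-B$ satisfies $y(t)\ge|h(t)|$ for every delay and every schedule.*

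*(c) In Case II, suppose that the rightmost eigenvalues of $A$ are simple. Then there are $x_0$ and $\tau_*$ such that, for every $\tau>\tau_*$ and every schedule,*

$$
\limsup_{t\to\infty}e^{-t\operatorname{Re}\lambda_2}\|x(t)\|>0.
$$

*The thresholds $\tau_*$ can be kept unchanged when $B$ is multiplied by a positive number.*

*Proof of (a).* Suppose first that $h$ changes sign at some $\zeta>0$. Choose $\vartheta_1,\dots,\vartheta_n$ such that

$$
\vartheta_{j+1}>\vartheta_j+\zeta,\qquad
\det\big[e^{-A\vartheta_1}B,\dots,e^{-A\vartheta_n}B\big]\ne0.\tag{6}
$$

This is possible because the determinant is analytic and, by controllability, not identically zero.

Let $\tau>\vartheta_n-\vartheta_1$ and fix $x_0\ne0$. The free output has isolated zeros, so some pattern with times $\vartheta_j$ is attainable from $x_0$. Take a response in which $|u_j|$ increases sufficiently fast with $j$. Near $\vartheta_j+\zeta$, its $j$-th term dominates the earlier terms, and the later terms vanish. The response therefore has a full set of crossings. The proof of Lemma 1, applied to this $x_0$, gives the schedule required by (C).

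Now suppose that $h\ge0$. Either $h$ has a positive zero, or midpoint concavity of $\ln h$ fails. In both situations there are $0<r<t_*$ with
$$h(t_*)^2<h(t_*-r)h(t_*+r).$$
Hence we can choose $\gamma>0$ such that

$$
\psi(t):=h(t)-\gamma h(t-r)
\quad\text{satisfies}\quad
\psi(t_*)<0<\psi(t_*+r).\tag{7}
$$

Also, $\psi>0$ just to the right of zero. Thus an input with one sign change produces an output with at least two.

Let $\mathcal P$ be the set of patterns that are attainable from every $x_0\ne0$ for all sufficiently large $\tau$. We show that every pattern belongs to $\mathcal P$. Call a step function $S:\mathbb R\to\{\pm1\}$ with finitely many jumps *available* if its restrictions to finite sets lie in $\mathcal P$, provided that these sets avoid a fixed finite exceptional set.

*Step 1: step functions with one jump are available.* Take a pattern of span less than $\tau$ that is positive at $\theta_1,\dots,\theta_i$ and negative afterwards. Choose $s\in(\theta_i,\theta_{i+1})$ and $s'<s-\tau$ such that $h$ is positive at $s-\tau-s'$, at $\theta_j-s'$ for $j\le i$, and at $\theta_j-s$ for $j>i$.

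By (3) for a one-point pattern, a shifted and scaled output can be made close to $h(t-s')$. Many further events at $s-\tau$ then add a large negative multiple of $h(t-s)$. Since $s-\tau<\theta_1$, this attains the pattern.

*Step 2: jumps can be moved.* Let $S$ be available with jumps $s_1<\dots<s_m$, and put $s_{m+1}=\infty$. Let $S'$ have the same initial sign and jumps $s_j'\in[s_j,s_{j+1})$. Fix a finite set $\Theta$ avoiding the $s_j'$.

Choose $\theta_0$ to the left of $\Theta$ and $s_1$, and choose $\theta_j$ slightly to the right of $s_j'$. We may avoid the exceptional set and ensure $h(t-\theta_j)>0$ whenever $t\in\Theta$ and $t>\theta_j$. Give the $\theta_j$ the signs $S(\theta_j)$ and rapidly increasing amplitudes. At each $t\in\Theta$, the response has the sign of the latest impulse, which is $S'(t)$. By Lemma 1, $S'$ is available.

By translating and moving one jump at a time, starting from the last, we conclude that every step function with $m$ jumps is available. Only its jumps are exceptional.

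*Step 3: the number of jumps can be increased.* By Step 2, take an available $S$ with $m$ jumps such that the first $m-1$ are at negative times, the last lies in $(0,r)$, and $S(0)=1$.

Reproduce $S$ on $(-\infty,0)$ as in Step 2. Add much larger impulses $U$ at time $0$ and $-\gamma U$ at time $r$. Then add a still larger negative impulse just after $t_*+r+1$. Lemma 1 shows that the step function equal to

$$
S\ \text{ on }(-\infty,0),\qquad
\operatorname{sign}\psi\ \text{ on }(0,t_*+r+1),\qquad
-1\ \text{ afterwards}
$$

is available. The finitely many zeros of $\psi$ in the middle interval are treated as exceptional. By (7), this function has at least $m+2$ jumps.

Steps 1–3 show that every pattern lies in $\mathcal P$. Let $\zeta\in(t_*,t_*+r)$ be a crossing of $\psi$, and choose the $\vartheta_j$ as in (6). The pattern that is positive at each $\vartheta_j$ and negative at each $\vartheta_j+r$ has the responses $\sum_jU_j\psi(t-\vartheta_j)$. For rapidly increasing $U_j>0$, these have crossings near $\vartheta_j+\zeta$. The crossings form a full set when $\tau$ is large, and Lemma 1 gives (C). ∎

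*Proof of (b).* The free output is $-h\ge0$. By induction, all samples are nonnegative. Each impulse therefore adds a nonnegative multiple of a translate of $-h$ to the output. ∎

*Proof of (c).* We use only that each impulse is a nonnegative multiple of $-By(t_k)$. This property survives the substitution $x\mapsto e^{-t\operatorname{Re}\lambda_1}x$, so assume $\operatorname{Re}\lambda_1=0$.

*Step 1: normalization.* The function $h$ is now bounded. By Assumption II.1, every mode of $A$ appears in $h$, so $h$ does not tend to zero. Log-concavity then makes $h$ nondecreasing, with a positive limit. Hence $0$ is the only eigenvalue on the imaginary axis. Scale $B$ so that the limit is $1$, and choose coordinates $x=(p,\xi)\in\mathbb R\times\mathbb R^{n-1}$ in which

$$
A=\operatorname{diag}(0,A_0),\qquad B=(1,B_0),\qquad y=p+C_0\xi.
$$

Put $\mu=-\operatorname{Re}\lambda_2>0$, $E(t)=\|e^{A_0t}\|$ and $\rho=h'/h$. Then $e^{-\mu t}\le E(t)\to0$, and $\rho$ is nonnegative and nonincreasing. Below, $K$ denotes constants independent of $\tau$ and of the schedule.

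By controllability, $X\mapsto\|XB_0\|$ is a norm on the polynomials in $A_0$. By observability and invertibility of $A_0$, the map $\xi\mapsto\max_{0\le s\le1}|C_0A_0e^{A_0s}\xi|$ is a norm. Since $0\le h'\le\rho$, we obtain

$$
E(t)\le K\|e^{A_0t}B_0\|,\qquad
\|e^{A_0t}B_0\|\le K\max_{[t,t+1]}h'\le K\rho(t).\tag{8}
$$

*Step 2: a cone estimate.* Define $\mathcal K(c)=\{(p,\xi):\|\xi\|\le cp\}$, and $v(r)=e^{Ar}B/h(r)$ wherever $h(r)>0$. Then $v(\infty)=(1,0)$ and

$$
-v'(r)=\frac1{h(r)}\Big(\rho(r),\ (\rho(r)I-A_0)e^{A_0r}B_0\Big).
$$

By (8), this vector lies in a fixed cone $\mathcal K(c)$. Integration gives

$$
v(r)-v(r')\in\mathcal K(c)\qquad(r\le r'\le\infty).\tag{9}
$$

In particular, (8) and (9) show that the first coordinate of $v(t)-v(\infty)$ is at least $E(t)/K$.

For nonzero $\bar x=(\bar p,\bar\xi)\in\mathcal K(\varepsilon)$, put $\bar y(t)=Ce^{At}\bar x$ and $\bar v(t)=e^{At}\bar x/\bar y(t)$. For small $\varepsilon$, the quantities $|\bar y/\bar p-1|$, $|\bar y'/\bar y|$ and $\|\bar v-v(\infty)\|$ are at most $K\varepsilon E(t)$. Fixing $\varepsilon$ small and enlarging $c$, we get

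$$
\bar y(t)\ge\bar p/2,\qquad \bar y'(t)/\bar y(t)\le\rho(t),\tag{10}
$$

and, for $r\le t$,

$$
v(r)-\bar v(t)\in\mathcal K(c),\quad\text{with first coordinate at least }E(t)/c.\tag{11}
$$

Choose $\tau_*$ so that $cE(\tau)\le\varepsilon$ and $e^{\mu\tau}\ge2c$ for all $\tau>\tau_*$.

*Step 3: one half-cycle.* Call $T$ a *renewal time with weight $\bar p>0$* if, possibly after changing the sign of the solution, $y\ge0$ on $[T-\tau,T)\cap[0,\infty)$ and

$$
x(T^-)=\bar x+\sum_i\beta_ie^{Ar_i}B,\qquad
\bar x=(\bar p,\bar\xi)\in\mathcal K(\varepsilon),\quad \beta_i,r_i\ge0.
$$

Then $\|x(T^-)\|\ge\bar p$. For $x(0^-)=x_0=(1,0)$, time $0$ is a renewal time with weight $1$.

Shift a renewal time to $0$, and let $s=\inf\{t\ge0:y(t)\le0\}$. Every impulse in $[0,s+\tau)$ comes from a nonnegative sample. On this interval we can therefore write $x=x_+-x_-$, where

$$
x_+(t)=e^{At}x(0^-),\qquad
x_-(t)=\sum_{0\le s_j\le t}\gamma_je^{A(t-s_j)}B,\quad\gamma_j\ge0.
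$$

Put $y_\pm=Cx_\pm$. By log-concavity and (10), every nonzero term of $y_+$ has logarithmic derivative at most $\rho(t)$. Every nonzero term of $y_-$ has logarithmic derivative at least $\rho(t)$, and $y_-$ jumps only upward. Hence $y_-/y_+$ is nondecreasing. If $s<\infty$, it follows that $y\le0$ on $[s,s+\tau)$.

Suppose that $y_-(t)>0$. If $h(0)=0$, omit from $x_-(t)$ any impulse at $t$ itself, which does not change $y_-(t)$. Then $x_-/y_-$ is a convex combination of vectors $v(r)$ with $r\le t$. Likewise, $x_+/y_+$ is a convex combination of vectors $v(r')$ with $r'\ge t$ and of $\bar v(t)$, the last having weight $\bar y/y_+$. By (9)–(11),

$$
z(t):=\frac{y_+(t)}{y_-(t)}x_-(t)-x_+(t)\in\mathcal K(c),
\quad\text{with first coordinate at least }\frac{\bar pE(t)}{2c}.\tag{12}
$$

If $s<\infty$, then $y_+(s)\le y_-(s)$. Thus $-x(s)$ is $z(s)$ plus a nonnegative combination of vectors $e^{Ar}B$ with $r\ge0$. The impulses in $(s,s+\tau)$ add further such terms to $-x$, while $e^{A\tau}z(s)\in\mathcal K(\varepsilon)$. Therefore $s+\tau$ is a renewal time with weight at least

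$$
\frac{\bar p\,e^{-\mu s}}{2c}\ge\bar p\,e^{-\mu(s+\tau)}.
$$

*Step 4: conclusion.* If Step 3 repeats indefinitely, then $\|x(T^-)\|\ge e^{-\mu T}$ along an unbounded sequence of renewal times.

Otherwise $s=\infty$ after some renewal time. At non-impulse times $t\ge1$, put $\theta=y_-/y_+\in[0,1)$. Then
$$x=(1-\theta)x_+-\theta z,$$
where the last term is absent if $\theta=0$. The vectors $\bar v(t)$ and $v(r')$, $r'\ge1$, are bounded, so $(1-\theta)\|x_+\|\le Ky\le K\|x\|$. This gives $(1-\theta)\bar p\le K\|x\|$ and, by (12), $\theta\bar pE(t)\le K\|x\|$. Hence $\|x(t)\|\ge\bar pe^{-\mu t}/K$. In both cases, $\limsup e^{\mu t}\|x(t)\|>0$.

The arguments for (a) and (c) are unaffected by positive scaling of $B$. ∎

Lemma 2 and Theorem 1 give the classification.

**Corollary 1.** *Suppose that Assumption II.1 holds and that the rightmost eigenvalues of $A$ are simple. For every sufficiently large $\tau$, the following are equivalent:*

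1. *Case III holds.*
2. *System (2) is controllable by timing.*
3. *Every state can be brought to zero by some finite schedule.*
4. *One finite schedule brings every state to zero.*

*If $\operatorname{Re}\lambda_2\ge0$, these are also equivalent to the existence, for each $x_0$, of a schedule with $x(t)\to0$.*

**Remark 2.** If $h$ changes sign at $\zeta>0$, the proof allows $\tau_*=(n-1)\zeta$, for every nonzero gain of either sign. The sufficient condition is thus a lower bound on the actuation delay, whereas the conditions in [3] are upper bounds.

## IV. Short and Arbitrary Actuation Delays

In this section we assume $h(0)=CB>0$, so that an impulse moves the output against the sampled value. The main example is pinning one coordinate:

$$
\Delta x(t_k+\tau)=-\kappa\,x_1(t_k)\,e_1,\qquad\kappa>0.\tag{13}
$$

**Theorem 2.** *Suppose that Assumption II.1 holds and $h(0)>0$.*

*(a) If*

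$$
h(0)h'(t)>h'(0)h(t)\quad\text{for all sufficiently small }t>0,\tag{14}
$$

*then (C) holds for every $\tau>0$.*

*(b) In any case, there is $\tau_0>0$ such that (C) holds for $0<\tau<\tau_0$.*

*Proof.* Put $\alpha=h'(0)/h(0)$ and $w(x)=CAx-\alpha Cx$. Between impulses, $\dot y=\alpha y+w(x)$. Since $w(B)=0$, impulses do not change $w$.

We first construct a sawtooth for responses. Suppose that the state on the right side of (3) has $Y>0$ and $w=w_0>0$ just before a time $D$. At each time $D+j\varepsilon$, $0\le j<n$, apply the impulse that sets $Y$ to $-\varepsilon w_0/2$. Between these impulses, $\dot Y=w_0+O(\varepsilon)$, so $Y$ rises through zero to $\varepsilon w_0/2+O(\varepsilon^2)$.

Thus all the impulses are negative, and they produce $n$ crossings within time $n\varepsilon$. As $\varepsilon\to0$, the divided differences of $e^{-At}B$ at these crossings tend to $(-A)^je^{-AD}B/j!$ for $0\le j<n$. By controllability, the crossings form a full set for small $\varepsilon$. Symmetrically, positive impulses produce a full set when $Y<0$ and $w<0$.

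(a) Every pattern with one sign change and sufficiently small span is attainable. If $h\ge0$, this is Step 1 in the proof of Theorem 1(a). If $h$ changes sign, it follows from Lemma 1 with $Y=h$.

Choose a small $D>0$. Then $h(D)>0$, and (14) gives $w(e^{AD}B)>0$. The pattern that is positive at $0$ and negative at the times $D+j\varepsilon$ is attainable and has the sawtooth as a response. Lemma 1 gives (C).

(b) We may assume that (14) fails. By Assumption II.1, $h$ is not a single exponential. Analyticity therefore gives $\ell>0$ such that, on $(0,\ell]$, we have $h>0$, $w(e^{At}B)<0$, and $\ln h$ strictly concave.

Fix a nondegenerate compact interval $J\subset(0,\ell)$ and an integer $m>1/h(0)$. By continuity, there is $\tau_0\in(0,\min J)$ such that, for $s\in J$ and $0<\tau<\tau_0$, the vector $q=e^{As}B-mh(s-\tau)B$ satisfies

$$
Cq<0,\qquad w(e^{A\tau}q)<0.\tag{15}
$$

Fix such a $\tau$. By (3), after shifting time and scaling, we may assume that $x(t)$ is arbitrarily close to $e^{At}B$ on $[0,\ell]$, with no impulse pending. Add $m$ events at $s-\tau$. By (15),

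$$
y(s^-)>0>y(s),\qquad w(x(s+\tau))<0.
$$

The ratio $y(s)/y(s^-)=1-mh(0)\,y(s-\tau)/y(s^-)$ is continuous in $s$. It is nonconstant on $J$ because $h(s-\tau)/h(s)$ is strictly increasing. Choose $s$ so that this ratio is irrational.

Now add $m_1$ events at $s-\eta$ and $m_2$ events at $s$. As $\eta\to0$, their combined effect on $x(s+\tau)$ tends to
$$-\big(m_1y(s^-)+m_2y(s)\big)B.$$
By Kronecker's theorem, these coefficients are dense in $\mathbb R$ as $m_1,m_2$ range over $\mathbb N$. We can therefore make $y(s+\tau)$ positive and arbitrarily small, while $w$ stays near its fixed negative value. The jump of $y$ at $s+\tau$ is at least $h(0)|y(s)|$, so $y<0$ just before it. Shortly afterwards, $y$ crosses zero downward at a time $\zeta$.

Fix $\theta_1$ just before $s+\tau$, so that $\zeta-\theta_1<\tau$. For small $\eta'$ and $\varepsilon$, the following pattern is attainable: positive at $\theta_1$, negative at $\zeta-\eta'$, and positive at $\zeta+\eta'+j\varepsilon$ for $0\le j<n$. Take its first two amplitudes to be $1$ and $-2h(\zeta-\theta_1)/h(0)$. For small $\eta'$, the response has $Y<0$ and $w<0$ just before $\zeta+\eta'$. The sawtooth with positive impulses and Lemma 1 complete the proof. ∎

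**Remark 3.** For the law (13),

$$
w(e^{At}B)=\kappa\sum_{j\ne1}A_{1j}(e^{At})_{j1}
=\kappa t\sum_{j\ne1}A_{1j}A_{j1}+O(t^2).
$$

Hence (14) holds for every $\kappa>0$ whenever

$$
\sum_{j\ne1}A_{1j}A_{j1}>0.\tag{16}
$$

This covers every symmetric $A$ in which the pinned node has a neighbor. Condition (14) also holds for every irreducible $A$ with nonnegative off-diagonal entries, since $e^{At}$ is then positive for $t>0$. No lower bound on the coupling strength is needed.

## V. Nonlinear Systems and Periodic Event Detection

Call $(h,\tau)$ *favorable* if Theorem 1(a) or Theorem 2 gives (C), at the delay $\tau$, for a minimal realization of $h$. A *train of length $L$* is a finite schedule whose impulses all precede $L$.

**Theorem 3.** *Let $f$ and $g$ be $C^1$ near the origin and vanish there, with $Df(0)=A$ and $Dg(0)=-BC$. Suppose that $(h,\tau)$ is favorable.*

*(a) Some periodic schedule makes the trivial solution of (1) locally exponentially stable if and only if $(A,B)$ is stabilizable and $(C,A)$ is detectable.*

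*If Assumption II.1 holds, the following are also true.*

*(b) There are positive constants $R,K,T,N,\Gamma$ with this property. Every $x_0\in\mathcal B(R)$ admits a schedule with at most $N$ events, separated by at least $\Gamma$, such that $\|x(t)\|\le K\|x_0\|$ for $t\ge0$ and $x(t)=0$ for $t\ge T$.*

*(c) For every $b>0$ and every sufficiently small sampling period $\delta$, there is a train whose event times and length $L$ are multiples of $\delta$, with this property. Launch the train at the times*

$$
s_{i+1}=\inf\{j\delta\ge s_i+L:\ \|x(j\delta)\|\ge ae^{-bj\delta}\},\qquad s_0=-L,\tag{17}
$$

*where $j$ is an integer. For sufficiently small $a>0$, the trivial solution is asymptotically stable, and $\|x(t)\|\le Kae^{-bt}$ for some $K$ and all $x_0\in\mathcal B(a)$.*

*Proof.* As $\varepsilon\to0$, the maps $f(\varepsilon x)/\varepsilon$ and $g(\varepsilon x)/\varepsilon$ converge locally uniformly to $Ax$ and $-BCx$. Gronwall's inequality and induction over the events show that the scaled solutions of (1) converge to those of (2). The convergence is uniform over bounded scaled initial states, bounded time intervals, and schedules with a bounded number of events.

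(a) Take the train from Lemma 2 that annihilates the minimal realization. In the Kalman decomposition, its transition matrix is block triangular. The minimal block is zero, and the other diagonal blocks are those of the free flow. Under stabilizability and detectability, its spectral radius is therefore less than one. Periodic repetition gives local exponential stability.

Conversely, an exponential estimate for (1) passes to (2) by scaling. Uncontrollable modes of (2) and solutions starting in its unobservable subspace are unaffected by impulses, so they must decay.

(b) Fix a unit vector $\xi$, and take the family in Lemma 2 with initial state $\xi$ and radius $1$. For small $x_0$ with direction near $\xi$, let $F(v)=x(T)/\|x_0\|$, where $x$ solves (1).

The map $F$ is continuous because no event occurs at an impulse time. By (4) and the convergence above, $\|F(v)-v\|\le1/2$. Thus (5) gives a schedule with $x(T)=0$ and no impulse pending. Finitely many such neighborhoods of directions cover the unit sphere. Compactness of the corresponding families gives uniform constants.

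(c) Take an annihilating train for (2). Its transition matrix depends continuously on the event times. After rounding to a fine enough grid, that matrix has norm at most $e^{-bL}/4$. Near the origin, a train launched at $s$ then gives
$$\|x(s+L)\|\le\tfrac13e^{-bL}\|x(s)\|.$$

If the state is below the threshold at one sampling time and no train is running, it is below twice the threshold at the next, provided that $\delta$ is small. A train launched there ends below the threshold. Induction gives $\|x(t)\|\le Kae^{-bt}$.

On each bounded interval the number of events is uniformly bounded, so solutions tend to zero there as $x_0\to0$. Together with the decay estimate, this proves stability. ∎

Scaling at infinity instead of at the origin gives a global result.

**Theorem 4.** *Let $f$ be locally Lipschitz with $f(x)=Ax+o(\|x\|)$ as $\|x\|\to\infty$, and let $g(x)=-BCx$. Suppose that Assumption II.1 holds and that $(h,\tau)$ is favorable. If the free solution from $x_0$ has $Cx(t)\not\equiv0$, then every $x^*\in\mathbb R^n$ is reached exactly from $x_0$ under some finite schedule, after its last impulse.*

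*Proof.* Choose a time at which the free output has a value $y_0\ne0$, and place $m$ sufficiently close events there. Just after their impulses, the state satisfies $x/m\to-y_0B$ as $m\to\infty$. Moreover, $f(mx)/m\to Ax$ locally uniformly.

Continue with the family in Lemma 2 for the initial state $-y_0B$ and radius $1$. As in the proof of Theorem 3(b), for large $m$ the scaled final state attains every vector of norm at most $1/2$. In particular, it attains $x^*/m$. ∎

**Remark 4.** The schedules in Theorem 3(b) are computed from the initial state and an exact model. The periodic schedule in Theorem 3(a) is independent of the state, and (17) is the periodic threshold trigger of [3] with each event replaced by a fixed train. Zeno behavior is excluded in all three. The neighborhoods may shrink as $\tau$ or $b$ changes.

## VI. Illustrative Examples

**Example 1.** The chaotic neural network in [3] is stabilized there with impulses on all three neurons and delays of at most $0.05$. Near the origin it is linear, with

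$$
A=\begin{bmatrix}0.25&-3.2&-3.2\\-3.2&0.1&-4.4\\-3.2&4.4&0\end{bmatrix}.
$$

Use instead the law (13), which samples and acts on the first neuron only. The lower right $2\times2$ block has no real eigenvector, and the off-diagonal parts of the first row and column are nonzero. Hence Assumption II.1 holds. The sum in (16) is $20.48$.

By Theorems 2 and 3, timing alone stabilizes this network locally in finite time, for every $\kappa>0$ and every $\tau>0$.

**Example 2.** Consider (13) with

$$
A=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad \tau=\ln2,\qquad\kappa=\frac4{45}.
$$

A burst of $m$ simultaneous events, followed by the delay, has the transition matrix

$$
P_m=\begin{bmatrix}5-m\kappa&3\\3&5\end{bmatrix}.
$$

With $q=(3,5)^T$, we have $P_{36}=qq^T/5$ and $q^TP_{325}q=0$. Hence $P_{36}P_{325}P_{36}=0$. Bursts of $36$, $325$ and $36$ events at times $0$, $\tau$ and $2\tau$ annihilate every state. By Remark 1, slightly separating these events and repeating the train gives exponential stability.

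No schedule with $t_{k+1}\ge t_k+\tau$ stabilizes this system. Indeed, $P_1$ and $e^{As}$ are nonnegative, with lower right entries at least $e^{2\tau}$ and $e^{2s}$, respectively. A positive initial state therefore satisfies $x_2(t)\ge e^{2t}x_2(0)$ whenever no impulse is pending. With $\tau=0$, the jump matrix is $\operatorname{diag}(1-\kappa,1)$, and the same bound holds for every schedule. Both the delay and the overlap of pending impulses are thus necessary here.

**Example 3.** The matrix

$$
A=\begin{bmatrix}4&1\\-3&0\end{bmatrix}
$$

has the same eigenvalues, $3$ and $1$, as the matrix in Example 2. Under (13), its impulse response $h(t)=\kappa(3e^{3t}-e^t)/2$ is positive and log-concave. Theorem 2(b) gives finite-time stabilization for short positive delays. For long delays, Theorem 1(c) gives an initial state whose solution is unbounded under every schedule and every $\kappa>0$.

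## VII. Conclusions

For single-channel impulses and long actuation delays, we characterized finite-time stabilizability by timing for minimal linear plants of order at least two with simple rightmost eigenvalues. The only obstructions are a nonpositive impulse response and a positive log-concave one. For impulses that directly oppose the output, all short positive delays are admissible, and condition (14) makes every positive delay admissible. The positive results extend to nonlinear systems through linearization at the origin or at infinity.

We have not classified intermediate delays in general, Case II with a multiple rightmost eigenvalue, or impulse laws of higher rank. For applications, the main remaining question is how few impulses and how small a transient can achieve the same control.

## References

[1] T. Yang, *Impulsive Control Theory*. Springer, 2001.

[2] X. Li, D. Peng, and J. Cao, "Lyapunov stability for impulsive systems via event-triggered impulsive control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

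[3] K. Zhang and E. Braverman, "Event-triggered impulsive control for nonlinear systems with actuation delays," arXiv:2206.03643, 2022.

[4] E. Astri, H. Saleem, and K. Zhang, "Event-triggered pinning impulsive control of complex networks with actuation delays: Stability analysis and Zeno-free conditions," arXiv:2608.24074, 2026.

[5] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, pp. 1179–1198, 2017.

[6] C. P. Dettmann, R. M. Jungers, and P. Mason, "Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems," arXiv:2002.10369, 2020.

[7] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[8] Z. Artstein and G. Weiss, "State nullification by memoryless output feedback," *Math. Control Signals Systems*, vol. 17, 2005.

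[9] T. Insperger, "Act-and-wait concept for continuous-time control systems with feedback delay," *IEEE Trans. Control Syst. Technol.*, vol. 14, 2006.

[10] B. Zhou, W. Michiels, and J. Chen, "Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[11] K.-K. Zhang, E. Fridman, and P. Wang, "Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays," arXiv:2607.24595, 2026.

[12] S. Qin, G. Wang, and H. Yu, "Stabilization on periodic impulse control systems," arXiv:1907.04580, 2019.

[13] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[14] J. Mallet-Paret and G. R. Sell, "Systems of differential delay equations: Floquet multipliers and discrete Lyapunov functions," *J. Differential Equations*, vol. 125, 1996.
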